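# When Every Seed Converges: Sharp Conditions for the Probability Flow of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic diffusion samplers turn a seed into a sample by following the probability flow down to zero noise, where the score can be singular. Convergence is known for almost every seed, and for every seed in special cases such as finite datasets. We study whether *every* seed converges, for compactly supported data and the exact denoiser. This always holds in dimension one, but in higher dimensions it can fail. For a Baire-generic density on a cube, the trajectory of a Baire-generic seed is dense in the cube. We then find sharp conditions for convergence in terms of $M(\rho)$, the smallest mass of a ball of radius $\rho$ centered on the support. On a convex support, every seed converges if $\int_0\sqrt{\log\log(1/M(\rho))}\,d\rho<\infty$, and this integral test cannot be weakened. On a subanalytic support, it suffices that $\log\log(1/M(\rho))=O(\rho^{-1/2})$, and the exponent $1/2$ is optimal. Smoothness of the support is not enough: convergence can fail for the uniform distribution on a closed $C^\infty$ surface.

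## 1. Introduction

A diffusion model can generate data by solving an ordinary differential equation, the probability flow ODE (Y. Song et al., 2021; J. Song et al., 2021). After a change of variables, the same equation describes flow matching with a Gaussian source (Lipman et al., 2023). The initial condition is called the seed, and the sample is the limit of its trajectory as the noise vanishes. Since the score can blow up in this limit, standard ODE theory does not show that the sample exists.

Wan et al. (2025) proved that it exists for almost every seed when the support has positive reach and small balls have polynomial mass. For finite datasets, Biccari et al. (2026) obtain convergence of every trajectory. These results leave open whether every trajectory converges for general data, or even for data on a smooth manifold.

The distinction matters because seeds are often obtained by interpolation or optimization, and an almost-sure statement says nothing about such seeds. Moreover, one nonconvergent trajectory rules out any uniform guarantee. However small the noise level at which sampling is stopped, an open set of nearby seeds still has a fixed distance left to travel.

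**Our Contributions.** We answer this question for the exact denoiser of a compactly supported distribution.

- **Convergence.** We give conditions on the mass of small balls under which every trajectory has finite length, for convex supports (Theorem 4.2) and for subanalytic supports (Theorem 4.3). The latter covers finite datasets, analytic manifolds with positive densities, and distributions generated by ReLU networks.
- **Nonconvergence.** We show that trajectories can follow any bounded path of finite energy in a hyperplane (Theorem 5.1), and that both conditions are sharp (Theorems 5.2 and 5.3). We give a counterexample that satisfies the hypotheses of Wan et al. (Theorem 5.4). Finally, we show that nonconvergence is topologically generic (Theorem 5.5).

## 2. Setup and Review of Previous Results

Let $X\sim\mu$, where $\mu$ is a probability measure on $\mathbb R^d$ with compact support $S$. Let $Z$ be an independent standard Gaussian vector, and let $p_\sigma$ be the density of $X+\sigma Z$. The probability flow is $dy/d\sigma=-\sigma\nabla\log p_\sigma(y)$.

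Throughout, we use logarithmic time $r$, with $\sigma=e^{-r}$ (see, e.g., Zeno et al., 2025). By Tweedie's formula the flow becomes

$$\dot y_r=m_r(y_r)-y_r,\qquad m_r(y)=\mathbb E[X\mid X+\sigma Z=y].\tag{1}$$

The denoiser $m_r$ is smooth and takes values in the convex hull of $S$. Therefore

$$y_r=e^{-r}y_0+\int_0^re^{s-r}m_s(y_s)\,ds\tag{2}$$

is bounded for $r\ge0$, and $\Psi_r:y_0\mapsto y_r$ is a diffeomorphism of $\mathbb R^d$. We call $y_0$ the **seed**, and say that it **converges** if $\lim_{r\to\infty}y_r$ exists. Whether every seed converges does not depend on the initial noise level.

If $y_0\sim p_1$, then $y_r\sim p_\sigma$, so $\mathbb E|\dot y_r|\le\sigma\mathbb E|Z|$. This is integrable in $r$. Hence almost every seed converges, and the limit has law $\mu$. This elementary averaging argument gives no information about a particular seed.

**Definition 2.1.** The **mass profile** of $\mu$ is $M(\rho)=\inf_{x\in S}\mu(B(x,\rho))$, which is positive by compactness. We write

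$$\psi(\rho)=\log\frac1{M(\rho)},\qquad \Lambda(\rho)=\log\max\{1,\psi(\rho)\},\qquad \omega(r)=\inf_{\rho>0}\Big\{\rho+e^{-r}\sqrt{2\psi(\rho)}\Big\}.$$

The function $\omega$ is nonincreasing and tends to zero. If $M(\rho)\ge c\rho^k$ for $\rho\le1$, we say that $\mu$ has **polynomial mass**. In that case, the choice $\rho=e^{-r}$ gives $\omega(r)=O(\sqrt r\,e^{-r})$.

Let $D(y)=\operatorname{dist}(y,S)$ and $F=D^2/2$. The **reach** of $S$ is the largest $\tau\in[0,\infty]$ such that every $y$ with $D(y)<\tau$ has a unique nearest point in $S$. Convex sets have infinite reach, and closed smooth submanifolds have positive reach. The letters $c,C$ denote positive constants that may change from line to line.

## 3. The Probability Flow and Its Energy

The flow descends a smoothed version of $F$ (Permenter and Yuan, 2024), namely

$$U_r(y)=-\sigma^2\log\int e^{-|x-y|^2/(2\sigma^2)}\,d\mu(x).$$

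We first record the properties of this potential that we need.

**Proposition 3.1.** *For all $y,w\in\mathbb R^d$ and all $r$:*

*(a) $\nabla U_r(y)=y-m_r(y)$ and $\partial_rU_r(y)\le0$.*

*(b) $D(y)\le\sqrt{2U_r(y)}\le D(y)+\omega(r)$ and $|y-m_r(y)|\le\sqrt{2U_r(y)}$.*

*(c) $F(w)\le U_r(y)+\langle y-m_r(y),w-y\rangle+\frac12|w-y|^2$.*

*Proof.* Let $\nu$ be the posterior law of $X$ given $y$. Its density with respect to $\mu$ is $\exp\big((U_r(y)-\frac12|x-y|^2)/\sigma^2\big)$, so

$$U_r(y)=\tfrac12\mathbb E_\nu|X-y|^2+\sigma^2\mathrm{KL}(\nu\|\mu)\ge\tfrac12\mathbb E_\nu|X-y|^2.\tag{3}$$

Differentiation gives $\nabla U_r=y-m_r$ and $\partial_rU_r=-2\sigma^2\mathrm{KL}(\nu\|\mu)$, which proves (a).

Both lower bounds on $U_r$ in (b) follow from (3). For the upper bound, restrict the integral defining $U_r$ to a ball of radius $\rho$ around a nearest point to $y$. This gives $2U_r\le(D+\rho)^2+2\sigma^2\psi(\rho)$.

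For (c), expand $F(w)\le\frac12\mathbb E_\nu|X-w|^2$ around $y$ and use (3). ∎

Along a trajectory, put $E(r)=U_r(y_r)$. By (a), $E'\le-|\dot y_r|^2$, so $E$ decreases to a limit $E_\infty\ge0$. By (b), $D(y_r)$ tends to $D_\infty=\sqrt{2E_\infty}$. We write $\mathcal E(r)=E(r)-E_\infty$.

**Proposition 3.2.** *Every trajectory satisfies, for all $R>0$,*

$$\int_R^\infty|\dot y_r|^2dr\le\mathcal E(R),\qquad \int_R^\infty|\dot y_r|\,dr\le2\int_{R/2}^\infty\sqrt{\frac{\mathcal E(r)}r}\,dr.\tag{4}$$

*If the trajectory converges, its limit is a convex combination of its own nearest points in $S$.*

*Proof.* The first inequality follows from $E'\le-|\dot y_r|^2$. By Cauchy–Schwarz and monotonicity,

$$\int_R^{2R}|\dot y_r|\,dr\le\sqrt{R\,\mathcal E(R)}\le2\int_{R/2}^R\sqrt{\mathcal E(r)/r}\,dr.$$

Summing over $R,2R,4R,\dots$ gives the second.

Suppose that $y_r\to y_\infty$. Choose times tending to infinity along which $\dot y_r\to0$ and the posteriors converge weakly to some $\nu$. Then $\nu$ has mean $y_\infty$. By (3) and Proposition 3.1(b), $\mathbb E_\nu|X-y_\infty|^2\le D(y_\infty)^2$, so $\nu$ is carried by the nearest points. ∎

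Thus the speed is always square integrable in logarithmic time. We next ask when it is integrable.

## 4. Convergence from Every Seed

On the line, no assumption is needed.

**Proposition 4.1.** *If $d=1$, every seed converges.*

*Proof.* The accumulation points of a trajectory form a compact interval $[x,x']$ on which $D=D_\infty$. Suppose that $x<x'$. On the line, $D$ cannot equal a positive constant on an interval, so $[x,x']\subset S$.

By the heat equation, $q=\int_{-\infty}^{y_r}p_\sigma$ is constant along the trajectory. Passing to limits gives $\mu((-\infty,x'))\le q\le\mu((-\infty,x])$. Hence $\mu((x,x'))=0$, which contradicts $[x,x']\subset S$. ∎

### 4.1 Convex Supports and Supports of Positive Reach

In higher dimensions, the relevant condition is

$$\int_0^1\sqrt{\Lambda(\rho)}\,d\rho<\infty.\tag{5}$$

We prove the following in Appendix A.1.

**Theorem 4.2.** *Suppose that (5) holds.*

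- *If $S$ is convex, every trajectory has finite length and converges to a point of $S$. The convergence is uniform on bounded sets of seeds, so the map from seeds to samples is continuous.*
- *If $S$ has reach $\tau>0$, every trajectory with $D_\infty<\tau$ has finite length and converges to a point of $S$. If $\mu$ also has polynomial mass, such a trajectory satisfies $|y_r-y_\infty|=O(\sigma\sqrt{\log(1/\sigma)})$.*

Condition (5) is much weaker than polynomial mass. It allows $M(\rho)$ to be as small as $\exp(-\exp(\rho^{-\beta}))$ for any $\beta<2$.

### 4.2 Subanalytic Supports

On a nonconvex support, a trajectory can stay on a ridge between different parts of the data. The next result (proved in Appendix A.2) covers these trajectories too. It applies to subanalytic sets, which include semialgebraic sets and finite unions of compact real analytic submanifolds (Bierstone and Milman, 1988). Corners, cusps and intersections are allowed.

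**Theorem 4.3.** *Suppose that $S$ is subanalytic and $\Lambda(\rho)=O(\rho^{-1/2})$ as $\rho\to0$. Then every trajectory has finite length. Its limit is a convex combination of its own nearest points in $S$.*

For a finite dataset, $M$ is bounded below, so the theorem applies. It also applies when $\mu$ is the image of the uniform distribution on a cube under a ReLU network. The support is then a finite union of polytopes, and $\mu$ has polynomial mass because the network is Lipschitz.

## 5. Seeds That Do Not Converge

### 5.1 Sharpness of the Mass Conditions

We first show that square integrability of the speed is the only general restriction on asymptotic motion within a hyperplane. The three results of this subsection are proved in Appendices B.1–B.3.

**Theorem 5.1.** *Let $d\ge2$, and let $a:[0,\infty)\to\mathbb R^{d-1}$ be a bounded $C^1$ path with $\int_0^\infty|\dot a|^2<\infty$. Then some compactly supported $\mu$ has a trajectory with $|y_r-(a(r),0)|\to0$.*

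For example, $a(r)=\sin\log(1+r)$ gives a planar trajectory that oscillates forever. The construction places mirror-image pairs of clusters along the path. Each pair is closer to the hyperplane than the previous pair, but much lighter. As the noise decreases, the pairs dominate the posterior one after another.

**Theorem 5.2.** *Let $d\ge2$, and let $L$ be a nonincreasing function on $(0,1]$ with $L(\rho)\ge1/\rho$ and $\int_0^1\sqrt L=\infty$. There is a distribution with support $Q=[-1,1]^d$ and density in $C^\infty(Q)$ such that $\Lambda(\rho)\le L(\rho)$ for all small $\rho$, and some seed does not converge.*

Replacing $L$ by $\max\{L,1/\rho\}$ does not affect whether the integral is finite. Thus (5) is the exact integral test for convex supports.

**Theorem 5.3.** *For every $\beta>1/2$, there is a distribution with compact semialgebraic support in $\mathbb R^3$ such that $\Lambda(\rho)=O(\rho^{-\beta})$ and some seed does not converge.*

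### 5.2 Smooth Data Manifolds

The preceding examples rely on regions of very small mass. We show in Appendix B.4 that geometry alone can also prevent convergence.

**Theorem 5.4.** *There is a closed $C^\infty$ surface in $\mathbb R^3$ whose uniform distribution has a trajectory that accumulates at every point of a circle.*

This distribution has positive reach and polynomial mass. Hence "almost every" cannot be replaced by "every" in the theorem of Wan et al. (2025). For an analytic surface it can, by Theorem 4.3.

### 5.3 Generic Distributions

Nonconvergent seeds always form a null set, but this set can be topologically large. A set is **residual** if it contains a countable intersection of dense open sets. Let $\mathcal P$ be the complete separable metric space of probability densities on $Q=[-1,1]^d$, with the $L^1$ distance. We prove the following in Appendix B.5.

**Theorem 5.5.** *Let $d\ge2$. For every density in a residual subset of $\mathcal P$, there is a residual set of seeds whose trajectories accumulate at every point of $Q$.*

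For such a density, fix any stopping time and any ball in $Q$. By continuity of $\Psi_r$, a dense open set of seeds has trajectories that visit this ball after the stopping time.

## 6. Related Work

**Terminal behavior of diffusion samplers.** Pidstrigach (2022) studied when score-based models recover the support of the data. The closest results to ours are the almost-everywhere theorem of Wan et al. (2025) and the analysis of Biccari et al. (2026), who relate the late-time flow to the distance from the data. Baptista et al. (2025) studied memorization and the Voronoi geometry of the flow for finite datasets. Under suitable log-concavity or semi-log-concavity assumptions, the flow has a Lipschitz limit (Kim and Milman, 2012; Mikulincer and Shenfeld, 2023; Gao et al., 2024). Our conditions involve only the support and the masses of balls.

**Convergence of gradient flows.** Our proof of Theorem 4.3 follows the method of Łojasiewicz, using the nonsmooth inequality of Bolte et al. (2007). Huang and Takáč (2001) and Chill and Jendoubi (2003) applied this method to asymptotically autonomous systems, where dyadic estimates like (4) are standard. In our setting the limiting potential is not differentiable, so we compare values of the potentials and not their gradients. The function in Appendix B.4 is a variant of the classical spiraling gradient flow (Palis and de Melo, 1982; Absil et al., 2005). We realize it through the distance to a surface and show that the spiral survives Gaussian smoothing.

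## 7. Discussion

**Conclusions.** Even with an exact denoiser, deterministic sampling need not assign a sample to every seed. A trajectory can be kept moving by a sequence of increasingly rare clusters, or by a smooth ridge of infinite length. On convex and subanalytic supports, our conditions exclude nonconvergence, and the mass thresholds are sharp.

**Limitations.** We assume compact support, continuous time and an exact denoiser. Our conditions are sharp over the stated classes of distributions, but they are not necessary for each individual distribution. Theorem 5.5 concerns Baire category, and a seed drawn from a density still converges almost surely.

## A. Proofs of Results in Section 4

### A.1 Proof of Theorem 4.2

**Lemma A.1.** *Condition (5) implies $\int_0^\infty\omega(r)r^{-1/2}dr<\infty$.*

*Proof.* If $\omega(r)>s$, the choice $\rho=s/2$ gives $e^{-r}\sqrt{2\psi(s/2)}>s/2$. Hence $r<\frac12\Lambda(s/2)+\log^+(3/s)$. By Fubini's theorem,

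$$\int_0^\infty\frac{\omega(r)}{\sqrt r}\,dr\le2\int_0^{\omega(0)}\sqrt{\tfrac12\Lambda(s/2)+\log^+(3/s)}\;ds<\infty.\qquad∎$$

**Convex support.** By (2), $D(y_r)\le e^{-r}D(y_0)$. Proposition 3.1(b) then gives $\sqrt{2E(r)}\le e^{-r}D(y_0)+\omega(r)$. By (4) and Lemma A.1, the length remaining after time $R$ tends to zero, uniformly over bounded sets of seeds. The limit map is continuous because each $\Psi_r$ is.

**Positive reach.** We use the following facts (Federer, 1959, Theorem 4.8). If $0<D(y)<\tau$, then $D$ is differentiable at $y$, its gradient $n$ is a unit vector, and $D(y+bn)=D(y)+b$ for $0\le b<\tau-D(y)$.

Fix $b>0$ with $D_\infty+2b<\tau$. For large $r$ with $D(y_r)>0$, apply Proposition 3.1(c) with $w=y_r+bn$. Together with (b), this gives

$$\tfrac12(D+b)^2\le\tfrac12(D+\omega)^2-b\langle\dot y_r,n\rangle+\tfrac12b^2.$$

Rearranging,

$$\frac d{dr}D(y_r)\le-D+\frac{D\omega+\omega^2/2}b.\tag{6}$$

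The function $D(y_r)$ is locally Lipschitz, and its derivative vanishes almost everywhere on its zero set. Thus (6) holds for almost every large $r$.

Once $\omega\le b/2$, the right side of (6) is at most $-D/2+\omega/4$. Integrating over $[r/2,r]$ gives $D(y_r)\le Ce^{-r/4}+\omega(r/2)$. Hence $\sqrt{2E(r)}\le Ce^{-r/4}+2\omega(r/2)$. By (4) and Lemma A.1, the trajectory has finite length, and its limit lies in $S$.

Under polynomial mass, both $\omega$ and $e^r\omega^2$ are integrable. Grönwall's inequality applied to (6) shows that $e^rD(y_r)$ is bounded. Therefore $|\dot y_r|\le D+\omega=O(\sqrt r\,e^{-r})$, and integration gives the rate. ∎

### A.2 Proof of Theorem 4.3

The function $G(w)=\frac12|w|^2-F(w)=\max_{x\in S}(\langle x,w\rangle-\frac12|x|^2)$ is convex. We use two known results.

1. If $G(w)\ge G(y)+\langle m,w-y\rangle-\varepsilon$ for all $w$, then there are $y'$ and $m'\in\partial G(y')$ with $|y'-y|\le\sqrt\varepsilon$ and $|m'-m|\le\sqrt\varepsilon$ (Brøndsted and Rockafellar, 1965).
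2. Let $f$ be a continuous subanalytic function with limiting subdifferential $\partial f$, and let $a$ be a critical point. Then there are $\theta\in[0,1)$ and $C$ such that $|f(w)-f(a)|^\theta\le C\operatorname{dist}(0,\partial f(w))$ near $a$, with the convention $0^0=0$ (Bolte et al., 2007, Theorem 3.1).

The distance to a compact subanalytic set is subanalytic (Bierstone and Milman, 1988), so the second result applies to $f=-F$. Here $\partial f(w)=\partial G(w)-w$. The same inequality holds near noncritical points, because $\partial G$ has closed graph.

Fix a trajectory, and cover the compact set $\{F=E_\infty\}$ by finitely many of these neighborhoods. Increasing the exponent if necessary, we obtain $\theta\in(1/2,1)$ and $\eta>0$ such that

$$|F(w)-E_\infty|^\theta\le C|w-m'|\quad\text{whenever }|F(w)-E_\infty|\le\eta,\ m'\in\partial G(w).\tag{7}$$

Suppose that $\Lambda(\rho)\le C_0\rho^{-1/2}$ for small $\rho$. The choice $\rho=(C_0/r)^2$ gives $\psi(\rho)\le e^r$, so $\omega(r)=O(r^{-2})$. Since the trajectory is bounded, Proposition 3.1(b) yields

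$$0\le\varepsilon:=E(r)-F(y_r)\le Cr^{-2}.$$

Proposition 3.1(c) is exactly the hypothesis of the first result, with $y=y_r$ and $m=m_r(y_r)$. Take the resulting $y',m'$, and put $v=y'-m'$. Then $|v|\le|\dot y_r|+2\sqrt\varepsilon$. The subgradient inequality for $G$ at $y'$ gives

$$F(y_r)\le F(y')+\langle v,y_r-y'\rangle+\tfrac12|y_r-y'|^2.$$

Since $F(y')\to E_\infty$, inequality (7) applies to $y'$ for large $r$. Hence

$$\mathcal E(r)\le C|v|^{1/\theta}+|v|\sqrt\varepsilon+\tfrac32\varepsilon\le C\big(|\dot y_r|^2+\varepsilon\big)^{1/(2\theta)}.$$

The last step uses $1/\theta<2$ and the boundedness of $\dot y_r$ and $\varepsilon$. Because $\mathcal E'\le-|\dot y_r|^2$, there is $r_0\ge1$ such that

$$\mathcal E'\le-c\,\mathcal E^{2\theta}+Cr^{-2}\qquad(r\ge r_0).$$

Choose $K$ so large that $Kr_0^{-1/\theta}>\mathcal E(r_0)$ and $cK^{2\theta}>2K+C$. The derivative of $Kr^{-1/\theta}$ is at least $-2Kr^{-2}$, so this function is a strict supersolution. Thus $\mathcal E(r)\le Kr^{-1/\theta}$ for $r\ge r_0$.

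Since $1/\theta>1$, the length bound in (4) is finite. Proposition 3.2 identifies the limit. ∎

## B. Proofs of Results in Section 5

We write points of $\mathbb R^d$ as $(u,z)\in\mathbb R^{d-1}\times\mathbb R$, and call $u$ the horizontal part. A measure is *symmetric* if it is invariant under $z\mapsto-z$. For symmetric $\mu$, the flow preserves the hyperplane $z=0$. Since $\Psi_r$ is a bijection, we may specify a trajectory by its position at any time.

### B.1 Proof of Theorem 5.1

We first prove a lemma that is also used in the next two subsections. Put $A=900$, and fix $H\ge0$ and an integer $k_0\ge0$. Let $(a_k)_{k\ge k_0}$ be a bounded sequence in $\mathbb R^{d-1}$, and let $\delta_k>0$ satisfy

$$|a_{k+1}-a_k|\le\delta_k,\qquad\tfrac12\le\delta_{k+1}/\delta_k\le2,\qquad\sum_k\delta_k^2<\infty.\tag{8}$$

Define

$$h_k^2=H^2+A\sum_{i\ge k}\delta_i^2,\qquad\lambda_k=\frac A2\sum_{k_0\le i<k}16^i\delta_i^2,\qquad I_k=\big[(k-\tfrac12)\log4,\,(k+\tfrac12)\log4\big].$$

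By (8), $\delta_k\ge c2^{-k}$ and $c4^k\le\lambda_k\le C16^k$ for $k>k_0$.

**Lemma B.1.** *For $j>k_0$, let $\alpha_j,\beta_j$ be symmetric measures, all supported in one bounded set. Assume the following.*

*(i) The measure $\alpha_j$ is a probability measure on*
$$P_j=\{(u,z):|u-a_j|\le\delta_j/4,\ h_j^2\le z^2\le h_j^2+\delta_j^2\}.$$

*(ii) The measure $\beta_j$ has mass at most one. Whenever $k>k_0$ and $|u-a_k|\le10\delta_k$, its support is at distance at least $h_{\max(j,k)-1}$ from $(u,0)$.*

*Let $\mu$ be proportional to $\sum_{j>k_0}2^{-j}e^{-\lambda_j}(\alpha_j+\beta_j)$. Then some trajectory $y_r=(u_r,0)$ satisfies $|u_r-a_k|\le10\delta_k$ for all large $k$ and all $r\in I_k$.*

*Proof.* Fix a large $k$, a time $r\in I_k$, and $y=(u,0)$ with $|u-a_k|\le10\delta_k$. Then $16^k\sigma^2\in[\frac14,4]$.

Define the *cost* of a point $x$ of $\alpha_j$ or $\beta_j$ as $|x-y|^2+2\sigma^2\lambda_j$. Its unnormalized posterior weight is $2^{-j}\exp(-\text{cost}/(2\sigma^2))$. Put $g_j=h_j^2+2\sigma^2\lambda_j$ and $g=\min\{g_k,g_{k+1}\}$. We claim that all components other than $\alpha_k$ and $\alpha_{k+1}$ have cost at least $g+A\delta_k^2/6$.

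We have

$$g_{j+1}-g_j=A\delta_j^2(16^j\sigma^2-1).$$

This is at most $-\frac34A\delta_j^2$ for $j\le k-1$, and at least $3A\delta_j^2$ for $j\ge k+1$. By (8), it follows that $g_j\ge g+A\delta_k^2/6$ for $j\notin\{k,k+1\}$. Points of $\alpha_j$ have cost at least $g_j$, so the claim holds for these components.

For $j\ge k+1$, points of $\beta_j$ have cost at least $g_j+A\delta_{j-1}^2$, which also suffices. For $j\le k$, they have cost at least $h_{k-1}^2=h_k^2+A\delta_{k-1}^2$. Moreover,

$$2\sigma^2\lambda_k\le\frac A4\,\delta_{k-1}^2\sum_{n\ge0}\Big(\frac4{16}\Big)^n=\frac A3\,\delta_{k-1}^2.$$

Their cost is therefore at least $g_k+\frac23A\delta_{k-1}^2\ge g+A\delta_k^2/6$. This proves the claim.

Now $A/6=150$. If $j\in\{k,k+1\}$ attains $g$, every point of $\alpha_j$ has cost at most $g+(11.5^2+4)\delta_k^2<g+138\delta_k^2$. The posterior probability of all components other than $\alpha_k,\alpha_{k+1}$ is thus at most

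$$2^{k+2}e^{-6\delta_k^2/\sigma^2}\le2^{k+2}e^{-c4^k}=o(\delta_k).$$

Points of $P_k\cup P_{k+1}$ have horizontal part within $1.5\delta_k$ of $a_k$. By symmetry and boundedness, $|m_r(y)-(a_k,0)|\le2\delta_k$ for all large $k$.

Suppose that $|u_r-a_k|\le10\delta_k$ at the start of $I_k$. On the boundary of this ball the field (1) points strictly inward, so the bound persists throughout $I_k$. Since $I_k$ has length $\log4$, at its end

$$|u_r-a_k|\le\tfrac14\cdot10\delta_k+\tfrac34\cdot2\delta_k=4\delta_k.$$

Hence $|u_r-a_{k+1}|\le5\delta_k\le10\delta_{k+1}$. Start at $(a_k,0)$ at the beginning of $I_k$ for one large $k$, and apply induction. ∎

To arrange (8), we smooth a given positive square-summable sequence $(s_j)_{j\ge0}$ by setting $\delta_k=\sup_j2^{-|k-j|}s_j$. Then $\delta_k\ge s_k$ and the ratio condition holds. Since $\delta_k^2\le\sum_j4^{-|k-j|}s_j^2$, we also have

$$\sum_{k\ge K}\delta_k^2\le2\sum_{j\ge K}s_j^2+2\sum_{j<K}4^{j-K}s_j^2.\tag{9}$$

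*Proof of Theorem 5.1.* Put $a_k=a(k\log4)$ and $s_k=2^{-k}+\int_{k\log4}^{(k+1)\log4}|\dot a|$. By Cauchy–Schwarz, $\sum s_k^2<\infty$. Apply Lemma B.1 with the smoothed sequence, $H=k_0=0$ and $\beta_j=0$. For $r\in I_k$ we obtain $|u_r-a(r)|\le10\delta_k+s_{k-1}+s_k\to0$. ∎

### B.2 Proof of Theorem 5.2

**The path.** Let $L_n=L(2^{-n})$ for $n\ge0$, and let $L_{-1}=0$. Define

$$N_n=2+\big\lfloor(L_n-L_{n-1})/4\big\rfloor,\qquad K_n=\sum_{i<n}N_i\le2n+L_n/4.$$

On the $n$-th block $K_n\le k<K_{n+1}$, put $s_k=\kappa2^{-n}/\sqrt{N_n}$, where $\kappa=10^{-3}$.

The hypothesis on $L$ gives $\sum_n2^{-n}\sqrt{L_n}=\infty$. Since $\sqrt{L_n}\le2\sum_{i\le n}\sqrt{N_i}$, it follows that

$$\sum_ks_k=\kappa\sum_n2^{-n}\sqrt{N_n}=\infty.$$

Also $s_k\to0$. Therefore $a_k=(\frac12\sin(s_0+\dots+s_{k-1}),0,\dots,0)$ does not converge.

Take $H=k_0=0$ and the smoothed sequence $\delta_k$. The sum of $s_k^2$ over block $n$ is $\kappa^24^{-n}$. An index $j$ in block $n-i$ satisfies $K_n-j\ge2i-1$. Thus (9) gives $\sum_{k\ge K_n}\delta_k^2\le6\kappa^24^{-n}$, and

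$$h_{K_n}\le2^{-n-3}.\tag{10}$$

In particular, every $P_j$ lies in $Q$.

**The density.** Each half of $P_j$ contains a ball of radius $c\delta_j^2\ge c4^{-j}$. Let $\alpha_j$ be a symmetric pair of rescaled copies of a fixed smooth bump, supported in these balls.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. Let $\beta_j$ be the probability measure on $Q$ with density proportional to $\chi(|z|/h_{j-1})$. It is supported in $\{|z|\ge h_{j-1}\}$, so condition (ii) holds. Lemma B.1 now gives a nonconvergent trajectory.

Derivatives of any fixed order of these densities grow at most exponentially in $j$, while $e^{-\lambda_j}\le e^{-c4^j}$. Hence the density of $\mu$ is in $C^\infty(Q)$. Its support is $Q$, because $h_j\to0$.

**The mass profile.** Let $2^{-n-1}<\rho\le2^{-n}$ with $n$ large, and put $j=K_n+1$. By (10), $h_{j-1}\le\rho/4$. The density of $\beta_j$ is therefore at least $2^{-d}$ on $Q\cap\{|z|\ge\rho/2\}$, so $\beta_j(B(x,\rho))\ge c\rho^d$ for all $x\in Q$. Since $j>n$, we get $\psi(\rho)\le C16^j$. Thus

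$$\Lambda(\rho)\le j\log16+C\le(\log2)L_n+Cn.$$

Because $L_n\ge2^n$ and $\log2<1$, this is at most $L_n\le L(\rho)$ for large $n$. ∎

### B.3 Proof of Theorem 5.3

Choose an even $N\ge4$ such that $\gamma=2-2/N$ satisfies $1/\gamma\le\beta$. Let

$$S=\{(v_1,v_2,z):|v_1|\le1,\ |v_2|\le1,\ 1+v_1^N\le z^2\le4\}.$$

We apply Lemma B.1 with $H=1$, a sufficiently large $k_0$, and

$$\delta_k=1/k,\qquad a_k=\big((A/k-k^{-\gamma})^{1/N},\ \tfrac12\sin\log k\big).$$

The first coordinate has increments $O(k^{-1-1/N})$, and the second has increments at most $1/(2k)$. Thus (8) holds. The sequence $a_k$ does not converge.

Whenever $|u-a_k|\le10/k$, we have $u_1=O(k^{-1/N})$ and

$$u_1^N=A/k-k^{-\gamma}+O(k^{-2+1/N}).\tag{11}$$

The error term is $o(k^{-\gamma})$, and $h_k^2\ge1+A/k$. Hence $P_k\subset S$ for large $k$. Let $\alpha_k$ be uniform on the two points $(a_k,\pm h_k)$.

Suppose that $|u-a_k|\le10/k$, and that $x=(v,z)$ satisfies $z^2\ge1+v_1^N+t$. By convexity of $v_1^N$, by (11), and because $h_{k-1}^2=1+A/k+O(k^{-2})$,

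$$\begin{aligned}|x-(u,0)|^2&\ge1+t+v_1^N+(v_1-u_1)^2\\&\ge1+t+u_1^N-\tfrac{N^2}4u_1^{2N-2}\\&\ge h_{k-1}^2+t-C_1k^{-\gamma}\end{aligned}\tag{12}$$

for large $k$, where $C_1$ depends only on $N$.

Put $t_j=4C_1j^{-\gamma}$, and let $\beta_j$ be uniform on $S\cap\{z^2\ge1+v_1^N+t_j\}$. We check condition (ii) using (12).

- If $j\le2k$, then $t_j\ge C_1k^{-\gamma}$, so the distance is at least $h_{k-1}$.
- If $j>2k$, then $h_{k-1}^2-h_{j-1}^2\ge A/(4k)\ge C_1k^{-\gamma}$ for large $k$, so the distance is at least $h_{j-1}$.

The lemma gives a distribution with support $S$ and a nonconvergent trajectory.

Each half of $S$ is the region between two separated Lipschitz graphs over a square. So, for small $\rho$ and $x\in S$, the set $S\cap B(x,\rho)$ contains a ball of radius $c\rho$ on which $z^2\ge1+v_1^N+c\rho$. Choose $j=O(\rho^{-1/\gamma})$ with $t_j\le c\rho$. Then $M(\rho)\ge c\rho^32^{-j}e^{-C16^j}$, and $\Lambda(\rho)=O(\rho^{-1/\gamma})$. ∎

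### B.4 Proof of Theorem 5.4

**The surface.** For $u\in\mathbb R^2$ with $|u|>1$, let $\vartheta$ be the polar angle, and put $\xi=1/(|u|-1)$ and $\phi=4\xi-\vartheta$. Define

$$f(u)=\kappa\,\chi(|u|)\,e^{-\xi}(2+\sin\phi),$$

and let $f=0$ on the closed unit disk. Here $\chi\ge0$ is smooth, equals one on $[0,2]$ and vanishes on $[3,\infty)$. Then $f$ is $C^\infty$ with compact support. Choose $\kappa>0$ so that $|\nabla f|\le\frac12$ and $\|\nabla^2f\|\le\frac12$.

The map $w\mapsto w-\nabla f(w)$ is a diffeomorphism of $\mathbb R^2$. Therefore

$$x_\pm(w)=\Big(w-\nabla f(w),\ \pm\sqrt{1+2f(w)-|\nabla f(w)|^2}\Big)$$

parametrize two smooth graphs, which coincide with the planes $z=\pm1$ for $|w|\ge3$. Keep the parts with $|w|\le10$, and join them smoothly by a symmetric rim lying in $\{|u|\ge10\}$. Let $S$ be the resulting closed surface and $\mu$ its uniform distribution.

**The flow in the middle plane.** Let $y=(u,0)$ with $|u|\le2$. By Taylor's theorem,

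$$|x_\pm(w)-y|^2=1+2\big(f(w)+\langle\nabla f(w),u-w\rangle\big)+|w-u|^2\ge1+2f(u)+\tfrac12|w-u|^2,$$

with equality at $w=u$. The rim is at distance at least $8$, so $2F(y)=1+2f(u)\le2$. It follows that every $x\in S$, with horizontal part $x'$, satisfies

$$|x'-u+\nabla f(u)|^2\le C\big(|x-y|^2-2F(y)\big).$$

Average this over the posterior. By (3) and Proposition 3.1(b), the right side averages to $O(\omega(r))=O(\sqrt r\,e^{-r})$. So for large $r$, and while $|u_r|\le2$,

$$\dot u_r=-\nabla f(u_r)+b_r,\qquad|b_r|\le e^{-r/3}.\tag{13}$$

**Approach to the circle.** On $1<|u|\le2$, the vectors $\nabla\xi$ and $\nabla\vartheta$ are orthogonal, with norms $\xi^2$ and $1/|u|$. There,

$$\nabla f=\kappa e^{-\xi}\big[(4\cos\phi-2-\sin\phi)\nabla\xi-\cos\phi\,\nabla\vartheta\big].$$

Treating the cases $|\cos\phi|\le\frac18$ and $|\cos\phi|>\frac18$ separately gives

$$\kappa e^{-\xi}/16\le|\nabla f|\le8\kappa\xi^2e^{-\xi}.$$

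Choose $\xi_0\ge3$ such that $12\kappa\xi^4e^{-\xi}\le\frac18$ for all $\xi\ge\xi_0$. Then choose $r_0>4\xi_0$ so large that (13) holds from $r_0$ on and $e^{-r_0/12}\le\kappa/32$. Start at time $r_0$ with $\xi=\xi_0$ and $\phi=-\pi/2$.

As long as $\xi_0-1\le\xi\le r/4$, we have $|b_r|\le\kappa e^{-\xi}/32\le\frac12|\nabla f|$. Hence $\frac d{dr}f(u_r)\le-\frac12|\nabla f|^2$. This gives $\kappa e^{-\xi}\le f(u_r)\le\kappa e^{-\xi_0}$, so $\xi\ge\xi_0$. We also have $|\dot\xi|\le\frac32\xi^2|\nabla f|\le\frac18$. Thus neither of the two bounds on $\xi$ is ever reached, and these estimates hold for all $r\ge r_0$.

Since $|\nabla f|\ge f/48$, we conclude that $f(u_r)\to0$, and therefore $\xi\to\infty$.

**Rotation.** Follow a continuous branch of $\phi$ along the trajectory. We have

$$\langle\nabla\phi,\nabla f\rangle\ge8\kappa\xi^4e^{-\xi}\ \text{ at }\phi=0,\qquad\langle\nabla\phi,\nabla f\rangle\le-24\kappa\xi^4e^{-\xi}\ \text{ at }\phi=-\pi.$$

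The perturbation satisfies $|\langle\nabla\phi,b_r\rangle|\le5\kappa\xi^2e^{-\xi}/32$. So $\dot\phi<0$ at $\phi=0$ and $\dot\phi>0$ at $\phi=-\pi$, and $\phi$ stays in $(-\pi,0)$. Hence $\vartheta=4\xi-\phi\to\infty$ while $|u_r|\to1$. ∎

### B.5 Proof of Theorem 5.5

Write $\Psi_r^p$ for the flow map of $p\in\mathcal P$. On compact sets of $(r,y)$, the denoiser and its derivative in $y$ depend continuously on $p$. Hence $\Psi_r^p$ and its inverse depend continuously on $p$, uniformly on compact sets. For an open ball $V\subset Q$ and $R>0$, the set

$$\mathcal G(V,R)=\{(p,y_0):\Psi_r^p(y_0)\in V\text{ for some }r>R\}$$

is therefore open.

It suffices to show that this set is dense. Indeed, the intersection over rational balls $V$ and integers $R$ is then residual in $\mathcal P\times\mathbb R^d$. By the Kuratowski–Ulam theorem (Kechris, 1995, Theorem 8.41), a residual subset of a product of Polish spaces has residual sections over a residual set of first coordinates.

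**Step 1: a regular starting pair.** Fix $(p,y_0)$ and $\eta>0$. By approximation, we may assume that $p$ is smooth and strictly positive on $Q$. Almost every seed converges to an interior point of $Q$ (Section 2), so we may also assume that $y_0$ converges to an interior point $x_*$.

In the time variable $t=\sigma^2/2$, the flow is $dy/dt=-\nabla\log p_\sigma(y)$. Near $x_*$ we have $p_\sigma\to p$ in $C^2$, so this field is continuous and uniformly Lipschitz in $y$ up to $t=0$. By continuous dependence on the initial time and position, there is $\eta'>0$ with $\bar B(x_*,\eta')\subset Q$ and

$$(\Psi_r^p)^{-1}\big(\bar B(x_*,\eta')\big)\subset B(y_0,\eta)\quad\text{for all large }r.\tag{14}$$

**Step 2: removing a thin cavity.** Choose $x_1\in V\setminus\{x_*\}$, and write $x_1-x_*=\ell v$ with $\ell>0$ and $|v|=1$. For small $h>0$, let $W_h$ be the convex hull of the open balls $B(x_*,h)$ and $B(x_1,h/2)$. Let $p^h$ be the density proportional to $p\,\mathbf 1_{Q\setminus W_h}$. Since $d\ge2$, we have $p^h\to p$ in $L^1$ as $h\to0$.

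From now on, $D,F,U,E$ refer to $p^h$. The cavity is convex and stays away from $\partial Q$, so $M(\rho)\ge c\rho^d$ for $\rho\le1$, uniformly in small $h$. By Proposition 3.1(b),

$$D\le\sqrt{2U_r}\le D+\bar\omega(r),\qquad\bar\omega(r)=C\sqrt r\,e^{-r}\quad(r\ge1),\tag{15}$$

with $C$ independent of $h$.

The function $D$ is concave on $W_h$. Also $D\le h$ on $Q$, $D(x_*)=h$ and $D(x_1)\ge h/2$. We claim that, for $0<\kappa\le\frac12$,

$$y\in W_h,\quad D(y)\ge(1-\kappa)h\quad\Longrightarrow\quad|y-x_*|\le2\ell\kappa+2h.\tag{16}$$

To see this, choose a unit vector $n=\frac h{2\ell}v+n'$ with $n'\perp v$ and $\langle y-x_*,n'\rangle\ge0$. All $x\in W_h$ satisfy $\langle x-x_*,n\rangle\le h$. Applying this to the ball $B(y,D(y))\subset W_h$ gives $\langle y-x_*,v\rangle\le2\ell\kappa$. Since $y$ is within $h$ of the segment $[x_*,x_1]$, the claim follows.

We now fix the parameters in order.

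1. Choose $\kappa\in(0,\frac12]$ with $2\ell\kappa\le\eta'/4$.
2. Choose $r_1\ge1$ such that (14) holds at $r_1$ and $(1+2/\kappa)\int_{r_1}^\infty\bar\omega<\eta'/2$.
3. Take $h\le\eta'/8$ small, and define $r_2>r_1$ by $\bar\omega(r_2)=\kappa h/2$.

For $r_3>\max\{r_2,R\}$, let $\tilde y_r$ be the trajectory of $p^h$ with $\tilde y_{r_3}=x_1$. We show that its seed is close to $y_0$ when $r_3$ is large.

**Step 3: the trajectory comes from the wide end.** For $r\le r_3$, monotonicity gives $\sqrt{2E(r)}\ge D(x_1)\ge h/2$. By (15), $D(\tilde y_r)\ge h/4$ on $[r_2,r_3]$. By continuity, the trajectory lies in $W_h$ throughout this interval.

Suppose that $D(\tilde y_r)<(1-\kappa/2)h$ on all of $[r_2,r_3]$. Let $\Delta=\operatorname{diam}Q$, $s=\kappa h^2/(8\Delta^2)$ and $w=\tilde y_r+s(x_*-\tilde y_r)$. Concavity gives $D(w)\ge D(\tilde y_r)+s\kappa h/2$, so $F(w)\ge F(\tilde y_r)+s\kappa h^2/8$. By Proposition 3.1(c) and (15),

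$$\frac{s\kappa h^2}{16}\le h\bar\omega(r)+\frac{\bar\omega(r)^2}2+s\Delta\,|\dot{\tilde y}_r|.$$

Thus $|\dot{\tilde y}_r|\ge\kappa h^2/(32\Delta)$ on $[r_4,r_3]$, for some $r_4\ge r_2$ that does not depend on $r_3$. However, $\int_{r_2}^{r_3}|\dot{\tilde y}_r|^2dr\le E(r_2)\le h^2$. This is a contradiction when $r_3$ is large.

Fix such an $r_3$. Then $D(\tilde y_r)\ge(1-\kappa/2)h$ at some time in $[r_2,r_3]$. By (15) and monotonicity of $E$, we get $D(\tilde y_{r_2})\ge(1-\kappa)h$. Hence $|\tilde y_{r_2}-x_*|\le\eta'/2$, by (16).

**Step 4: back to the seed.** For $r\in[r_1,r_2]$, as long as $\tilde y_r\in Q$, Proposition 3.1(b) gives

$$|\dot{\tilde y}_r|\le h+\bar\omega(r)\le(1+2/\kappa)\,\bar\omega(r).$$

Integrating backward from $r_2$ shows that the trajectory stays in $\bar B(x_*,\eta')$ down to time $r_1$.

The time $r_1$ does not depend on $h$. By (14) and continuity in the density, $|\tilde y_0-y_0|<2\eta$ for small $h$. Thus $(p^h,\tilde y_0)\in\mathcal G(V,R)$ can be made arbitrarily close to $(p,y_0)$. ∎
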